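# Hybrid Integrator-Gain Control of Negative Imaginary Systems at a Nonzero Set Point: Residual Vibration and a Sharp Leak Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what hybrid integrator-gain systems (HIGS) do to a negative imaginary (NI) plant that is held away from the origin by a constant load. The plant is linear, minimal and strictly proper, has no pole at the origin, and satisfies the usual DC gain condition. Every solution approaches an explicit compact convex set of undamped vibrations. If no output has a zero set point, then the loop is asymptotically stable only when the static gain of the HIGS already stabilizes the plant. For undamped structures at such set points, with every mode visible in every channel and almost every vector of frequencies, we find the exact order of convergence. Either the controller becomes a static gain in finite time, or the distance to the residual set is of order $t^{-2/(\bar m+1)}$, where $\bar m$ is the number of modes that keep vibrating. For exceptional frequencies, convergence can be arbitrarily slow. Finally, we allow the integrators to leak. All set points are asymptotically stable if and only if the channels whose leak reaches an explicit threshold detect the undamped modes. Stability is then exponential, uniformly in the load.

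## I. INTRODUCTION

Negative imaginary (NI) systems theory [2], [3] describes flexible structures whose force actuators and position sensors are colocated. Such a structure can be damped by a strictly NI controller in positive feedback, provided that the DC loop gain is below one. When the controller is linear, a constant load only translates the equilibrium. The damping designed at the origin is therefore available at every set point.

A hybrid integrator-gain system (HIGS) [4] integrates its input while the input-output pair stays in a sector, and follows the edge of the sector otherwise. Shi, Nikooienejad, Petersen and Moheimani showed that a HIGS is a nonlinear NI system, and that a bank of them, called a multi-HIGS, can stabilize a linear NI plant even if the plant is lossless [1], [5]. Later work treats HIGS-based integral resonant controllers (IRC) [6] and discrete-time multi-HIGS [7]. These stability theorems concern the unforced loop. However, a nanopositioner has to hold nonzero positions, and the experiment in [1] drives the loop with a pulse train. The sector of a HIGS does not move with the equilibrium. This raises the question that we study: *does a HIGS still damp the structure at a nonzero set point?*

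It is evident that a HIGS with a constant nonzero input ends in its gain mode. To our knowledge, the resulting closed-loop motion has not been determined. The input-to-state stability conditions of [8] bound the state by the size of the input, but do not decide whether it converges. Incremental stability gives convergence and is established in [9] under a small-gain condition, which excludes undamped modes. Set-point regulation by reset elements is treated in [10] for minimum phase plants of relative degree one.

We answer the question for minimal, strictly proper linear NI plants with no pole at the origin, under the DC gain condition of [1].

- We find the set of vibrations that persist under a given load, and a necessary and sufficient condition for asymptotic stability (Theorem 1).
- We then consider undamped structures in which every channel sees every mode and has a nonzero set point. Under a Diophantine condition that holds for almost all frequencies, a solution reaches the residual set in finite time or approaches it at the rate $t^{-2/(\bar m+1)}$, where $\bar m$ counts the surviving modes (Theorem 2). The second case occurs with all modes surviving, and at small gains it includes the step response (Theorem 3). Without the Diophantine condition there is no general rate (Theorem 4).
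- We find the exact amount of integrator leak that restores damping at every set point (Theorem 5). The HIGS-based IRC of [6] has a leak, but it lies below this threshold for every tuning.

The Lyapunov function that we use is that of [1], centered at the new equilibrium. The leaky element is a first-order case of the projection-based controllers in [11], [12], and existence of solutions is known from [8], [11]. The slow convergence is a grazing effect, of the kind studied for impact oscillators; see, e.g., [13]. Our other tools are Skorokhod's lemma [14] and the mean value theorem of Montgomery and Vaughan [15]. The use of Fourier estimates for the filling time of a torus flow is also known; see, e.g., [16].

Section II gives the models. Section III identifies the residual vibrations, Section IV gives the convergence rates, and Section V gives the leak threshold. Section VI returns to the nanopositioner of [1], and Section VII concludes. The lemmas are proved in the Appendix.

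*Notation:* $j$ is the imaginary unit, and arguments of complex numbers lie in $(-\pi,\pi]$. The Euclidean norm is $|\cdot|$, the 1-norm is $|\cdot|_1$, and $a^+=\max\{a,0\}$. The $i$-th row of $C$ is $C_i$, and $C_J$ collects the rows indexed by $J$. If $J$ is empty, then detectability of $(C_J,F)$ means that $F$ is Hurwitz. The positive constants $c$ and $M$ may change from line to line. We write $a\lesssim b$ for $a\le Mb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Relations involving derivatives hold almost everywhere.

## II. PRELIMINARIES

### A. Hybrid Integrator-Gain Systems with a Leak

Given an integrator frequency $\omega>0$, a gain $k>0$ and a leak $\beta\ge0$, consider the element with input $e$ and output $x_h$ described by

$$
\mathcal H:\begin{cases}\dot x_h=\omega e-\beta x_h,&(e,x_h,\dot e)\in\mathcal F\setminus\mathcal F_2,\\ x_h=ke,&(e,x_h,\dot e)\in\mathcal F_2,\end{cases}\tag{1}
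$$

where

$$
\mathcal F=\{ex_h\ge x_h^2/k\},\qquad \mathcal F_2=\{x_h=ke,\ (\omega-\beta k)e^2>ke\dot e\}.
$$

The two cases are the integrator mode and the gain mode. A solution is locally absolutely continuous, satisfies the inequality in $\mathcal F$ at all times, and satisfies (1) almost everywhere. Define

$$
\kappa=\min\{k,\omega/\beta\},\qquad \alpha=(\omega/k-\beta)^+,\qquad w=\kappa e-x_h,\tag{2}
$$

with $\kappa=k$ if $\beta=0$. Here, $\kappa$ is the DC gain, and $\kappa=k$ whenever $\alpha>0$. In the integrator mode, $\dot x_h=\kappa\alpha e+\beta w$.

The HIGS of [1], [4] has $\beta=0$, so that $\alpha=\omega/k>0$. The HIGS-based IRC of [6], with parameters $\omega_h,k_h>0$ and $D<0$, is (1) with $\omega=\omega_h$, $k=k_h/(1-k_hD)$ and $\beta=-\omega_hD$. It has $\alpha=\omega_h/k_h>0$.

**Lemma 1.** For each locally absolutely continuous input and each initial value in the sector, (1) has exactly one solution. Two solutions satisfy

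$$
|x_h(t)-x_h'(t)|\le2|x_h(0)-x_h'(0)|+2(k+\omega t)\max_{[0,t]}|e-e'|.\tag{3}
$$

Every solution satisfies

$$
w\dot x_h\ge\kappa\alpha|e||w|+\beta w^2\ge(\alpha+\beta)w^2,\tag{4}
$$

$$
\tfrac{d}{dt}|x_h|\le\kappa\alpha|e|+\beta|w|.\tag{5}
$$

If $\alpha>0$, then $w$ lies between $0$ and $ke$, and on any interval where $e>0$,

$$
\dot w\ge k(\dot e-\alpha e)-\beta w,\quad\text{with equality where }w>0.\tag{6}
$$

*Proof:* See Appendix. ∎

By (4), $V=x_h^2/(2\kappa)$ satisfies $\dot V\le e\dot x_h$. This is the nonlinear NI property used in [1].

### B. Negative Imaginary Systems

As in [1], an NI system has no pole at the origin.

**Lemma 2** (NI lemma [3]). Let $(A,B,C)$ be a minimal realization of a square, strictly proper $G(s)$. Then $G(s)$ is NI if and only if $\det A\ne0$ and there is $Y=Y^T>0$ with $AY+YA^T\le0$ and $B=-AYC^T$.

We connect such a plant to $N$ elements of the form (1) and apply a load $r$:

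$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad u=r+X_h.\tag{7}
$$

The $i$-th entry $x_{h,i}$ of $X_h$ is the output of an element with input $y_i$ and parameters $\omega_i,k_i,\beta_i$. Let $K=\operatorname{diag}\{\kappa_1,\dots,\kappa_N\}$ and $w=Ky-X_h$.

By (3), Picard iteration and Gronwall's inequality, (7) has a unique solution on $[0,\infty)$ for each continuous load and each initial state satisfying the sector constraints. On a bounded time interval, this solution is a globally Lipschitz function of the initial state and of the load, in the supremum norm.

**Assumption 1.** The plant in (7) is minimal and NI, and $K^{-1}-G(0)>0$.

## III. A MULTI-HIGS UNDER A CONSTANT LOAD

In this section, we describe the vibrations that the controller leaves undamped and show that they attract every solution. Assumption 1 is in force and $r$ is constant.

### A. The Residual Set

Define

$$
P=Y^{-1}-C^TKC,\qquad F=A+BKC=AYP,\qquad x^*=P^{-1}C^Tr.\tag{8}
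$$

Since $G(0)=CYC^T$, a Schur complement gives $P>0$. We call $y^*=Cx^*$ the set point. With $z=x-x^*$, the plant equations become

$$
\dot z=Fz-Bw=AY(Pz+C^Tw),\qquad y=y^*+Cz.\tag{9}
$$

**Lemma 3.** The function $E=\frac12z^TPz+\frac12w^TK^{-1}w$ satisfies

$$
\dot E\le-\sum_{i=1}^N\Big(\alpha_i|y_i||w_i|+\frac{\beta_i}{\kappa_i}w_i^2\Big)\le-c|w|^2,\tag{10}
$$

where $c$ does not depend on $r$.

*Proof:* See Appendix. ∎

The matrix $F$ is nonsingular, $PF+F^TP\le0$, and $(C,F)$ is observable. Hence the state space is the direct sum of the stable subspace of $F$ and a subspace $\mathcal U$ on which the eigenvalues are semisimple, imaginary and nonzero. Let $\Pi$ be the associated projection onto $\mathcal U$.

On $\mathcal U$, the matrix $\mathrm e^{Ft}$ tends to the identity along some sequence of times going to infinity. For $\bar z\in\mathcal U$, the function $C_i\mathrm e^{Ft}\bar z$ is a finite sum of sinusoids with zero mean. We will use the standard fact that such a function is identically zero if it converges as $t\to\infty$ or if it never changes sign.

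**Definition 1.** Let $J=\{i:\alpha_iy_i^*=0\}$. The *residual set* $\mathcal R$ consists of all $\bar z\in\mathcal U$ such that $\bar y(t)=y^*+C\mathrm e^{Ft}\bar z$ satisfies, for all $t\ge0$,

$$
\bar y_i=y_i^*\quad(i\in J),\qquad \operatorname{sgn}(y_i^*)\,(\dot{\bar y}_i-\alpha_i\bar y_i)\le0\quad(i\notin J).\tag{11}
$$

**Lemma 4.**

1. For $\bar z\in\mathcal U$, the following are equivalent: (a) $\bar z\in\mathcal R$; (b) $(z,w)=(\mathrm e^{Ft}\bar z,0)$ is a closed-loop solution; (c) $\mathrm e^{-\alpha_it}|\bar y_i(t)|$ is nonincreasing for every $i$.
2. The set $\mathcal R$ is compact and convex. For $i\notin J$, the function $\operatorname{sgn}(y_i^*)(y_i^*+C_i\bar z)$ has a positive minimum on $\mathcal R$.
3. $\mathcal R=\{0\}$ if and only if $(C_J,F)$ is detectable.

*Proof:* See Appendix. ∎

### B. Stability of the Interconnection

We say that a solution *locks* if $w\equiv0$ from some time on. From that time, the controller acts as the static gain $K$.

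**Theorem 1.** Consider the loop (7) under Assumption 1, with a constant load.

1. The only equilibrium is $(z,w)=(0,0)$, and it is Lyapunov stable. Every solution satisfies $w(t)\to0$ and $\operatorname{dist}(z(t),\mathcal R)\to0$.
2. The equilibrium is globally asymptotically stable if $(C_J,F)$ is detectable. Otherwise, it is not locally attractive.
3. Suppose that $J$ is empty. Then, for each solution, $w$ is integrable and there is $\bar z\in\mathcal R$ with $z(t)-\mathrm e^{Ft}\bar z\to0$. The solution locks if $\bar z$ is interior to $\mathcal R$ relative to $\mathcal U$. In particular, every solution locks if $F$ is Hurwitz.

*Proof:* At an equilibrium, (4) gives $w=0$, and then (9) gives $z=0$. Lemma 3 gives Lyapunov stability, boundedness and $w\in L^2$. Since $\dot x_{h,i}$ equals $\omega_iy_i-\beta_ix_{h,i}$ or $k_i\dot y_i$, the function $w$ is Lipschitz. Hence $w\to0$, and $(I-\Pi)z\to0$ by (9).

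Let $z(t_p)\to\bar z$ with $t_p\to\infty$. Then $\bar z\in\mathcal U$. Also, $y(t_p+t)\to\bar y(t)$ and $X_h(t_p+t)\to K\bar y(t)$ uniformly on bounded intervals. Integrating (5) and taking the limit, we obtain

$$
|\bar y_i(t)|-|\bar y_i(\tau)|\le\alpha_i\int_\tau^t|\bar y_i|,\qquad 0\le\tau\le t.
$$

Thus $\bar z\in\mathcal R$ by Lemma 4, which proves part 1.

If $(C_J,F)$ is detectable, then $\mathcal R=\{0\}$. Otherwise, $\mathcal R$ contains arbitrarily small nonzero vectors, and each gives a solution that does not decay. This proves part 2.

Let $J$ be empty. Since (1) is odd, we may reverse the signs of channels so that all $y_i^*>0$. By part 1 and Lemma 4, all $y_i$ eventually exceed a positive constant. Then (10) gives $\dot E\le-c|w|_1$ for large $t$, so $w$ is integrable. The derivative of $\mathrm e^{-Ft}\Pi z$ is $-\mathrm e^{-Ft}\Pi Bw$, which is also integrable. Hence $z(t)-\mathrm e^{Ft}\bar z\to0$ for some $\bar z\in\mathcal U$. This $\bar z$ is a limit point of $z$, so it belongs to $\mathcal R$.

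If $\bar z$ is interior, then $(1+\eta)\bar z\in\mathcal R$ for some $\eta>0$. Therefore $\dot{\bar y}_i-\alpha_i\bar y_i\le-\alpha_iy_i^*\eta/(1+\eta)$. Both $y-\bar y$ and its derivative tend to zero. By (6), for large $t$ we have $\dot w_i\le-c$ wherever $w_i>0$. Thus each $w_i$ reaches zero and stays there. ∎

**Remark 1.** For the controllers in [1] and for the HIGS-based IRC, $J$ is the set of channels with a zero set point. If there is no such channel, then asymptotic stability is decided by $F=A+BKC$ alone. When $F$ is Hurwitz, it also governs the final decay. The integrator frequencies affect neither.

## IV. UNDAMPED STRUCTURES

In this section, we find how fast an undamped structure approaches its residual set.

### A. System Description

Consider the plant

$$
\ddot\varphi+\Sigma\varphi=\Phi^Tu,\qquad y=\Phi\varphi,\qquad \varphi\in\mathbb R^m,\quad\Sigma=\Sigma^T>0.\tag{12}
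$$

The DC gain condition is equivalent to $\Sigma-\Phi^TK\Phi>0$. Let this matrix have eigenvalues $\nu_l^2$, with $\nu_l>0$, and orthonormal eigenvectors $v_l$. Let $\phi_l=\Phi v_l$ have entries $\phi_{il}$.

**Assumption 2.** The plant is (12), Assumption 1 holds, and the load is constant. All $\alpha_i$, $y_i^*$ and $\phi_{il}$ are nonzero, and $\nu_1,\dots,\nu_m$ are rationally independent.

As before, we take all $y_i^*>0$. In modal coordinates, (9) reads $\ddot q_l+\nu_l^2q_l=-\phi_l^Tw$ and $y=y^*+\sum_l\phi_lq_l$. The complex amplitudes $\xi_l=\mathrm e^{-j\nu_lt}(q_l-j\dot q_l/\nu_l)$ satisfy

$$
\dot\xi_l=j\nu_l^{-1}\mathrm e^{-j\nu_lt}\phi_l^Tw.\tag{13}
$$

With $h_{il}=(j\nu_l-\alpha_i)\phi_{il}$, the term that drives (6) is

$$
g_i:=\dot y_i-\alpha_iy_i=\operatorname{Re}\sum_lh_{il}\mathrm e^{j\nu_lt}\xi_l-\alpha_iy_i^*.\tag{14}
$$

Let $\delta_i(\xi)=\sum_l|h_{il}||\xi_l|-\alpha_iy_i^*$ and $\delta=\max_i\delta_i$. By Kronecker's theorem, the phases $\nu t$, $t\ge0$, are dense in the torus. Hence, for fixed $\xi$, the supremum of (14) over time is $\delta_i(\xi)$. In these coordinates,

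$$
\mathcal R=\{\delta\le0\}=\Big\{\xi\in\mathbb C^m:\ \sum_l|\phi_{il}|\sqrt{1+\nu_l^2/\alpha_i^2}\,|\xi_l|\le y_i^*\ \text{ for all }i\Big\}.\tag{15}
$$

Thus $\mathcal R$ is an intersection of weighted 1-norm balls, one for each channel. On $\mathcal R$,

$$
|y_i-y_i^*|\le\varrho\,y_i^*,\qquad \varrho:=\max_{i,l}\frac{\alpha_i}{\sqrt{\alpha_i^2+\nu_l^2}}<1.\tag{16}
$$

By Theorem 1, $\xi(t)$ has a limit $\bar\xi\in\mathcal R$. Mode $l$ *survives* if $\bar\xi_l\ne0$.

### B. The Rate of Convergence

The first lemma shows that, near the boundary of $\mathcal R$, a channel integrates only when the phases of all surviving modes nearly align. Its constants may depend on $\bar\xi$, but not on $\eta$, the interval or the solution.

**Lemma 5.** Under Assumption 2, let $\bar\xi\in\partial\mathcal R$, $S=\{l:\bar\xi_l\ne0\}$ and

$$
d_i(t)=\max_{l\in S}\big|\arg(h_{il}\mathrm e^{j\nu_lt}\bar\xi_l)\big|.
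$$

There is $\eta_0>0$ with the following property. Suppose that $|\xi-\bar\xi|\le\eta\le\eta_0$ on $[t_0,t_2]$, and that each $w_i$ has a zero in $[t_0,t_1]$, where $t_0\le t_1\le t_2$. Then, on $[t_1,t_2]$:

1. $0\le w_i\lesssim\eta^{3/2}$, and $d_i\lesssim\sqrt\eta$ wherever $w_i>0$.
2. In each interval of length at most one, the set where $w\ne0$ has measure at most $M\sqrt\eta<1$.
3. $\frac{d}{dt}|\xi_l|\le-c|w|_1$ for every $l\in S$.

*Proof:* See Appendix. ∎

To count the alignments, we use the following Diophantine condition: there is $\gamma>0$ such that

$$
|n^T\nu|\ge\frac{\gamma}{H(n)}\quad\text{for all }n\in\mathbb Z^m\setminus\{0\},\qquad H(n)=\prod_l\max\{1,|n_l|\}.\tag{17}
$$

It always holds for $m=1$, and it holds for almost every $\nu$ in general. Indeed, within a fixed cube, the inequality for a given $n$ fails on a set of measure at most $M\gamma/(H(n)\max_l|n_l|)\le M\gamma H(n)^{-1-1/m}$. The sum of these bounds is finite and tends to zero with $\gamma$.

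**Lemma 6.** Assume (17). Let $\rho_l\in(0,\pi]$, $V=\prod_l\rho_l$ and $\theta^0\in\mathbb R^m$. In an interval of length $T$, let $\tau$ be the measure of the set of times at which $\theta_l^0+\nu_lt$ is within $\rho_l$ of $2\pi\mathbb Z$ for every $l$. Then

$$
cVT-M\le\tau\le M(VT+1),
$$

where $c$ and $M$ depend only on $m$ and $\gamma$.

*Proof:* See Appendix. ∎

**Theorem 2.** Suppose that Assumption 2 and (17) hold. Then each solution either locks, or has a limit $\bar\xi\in\partial\mathcal R$ and satisfies

$$
\operatorname{dist}(\xi(t),\mathcal R)\asymp|\xi(t)-\bar\xi|\asymp t^{-2/(\bar m+1)}\tag{18}
$$

for all large $t$. Here, $\bar m\ge1$ is the number of surviving modes, and the constants may depend on the solution.

*Proof:* Consider a solution that does not lock. By Theorem 1, $\bar\xi\in\partial\mathcal R$, and

$$
\epsilon(t)=\int_t^\infty|w|_1
$$

is positive and tends to zero. By (13),

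$$
|\xi(t)-\bar\xi|\lesssim\epsilon(t).\tag{19}
$$

Each $w_i$ has arbitrarily late zeros, since otherwise $\dot x_{h,i}\ge k_i\alpha_iy_i\ge c$ on a half-line. Thus Lemma 5 applies at all late times. In particular, the vector $w$ has a zero in every late interval of length one.

Choose a channel $i_0$ with $\delta_{i_0}(\bar\xi)=0$. Integrating part 3 of Lemma 5 gives $|\xi_l(t)|-|\bar\xi_l|\ge c\epsilon(t)$ for $l\in S$. Hence there is $c_1>0$ such that, for large $t$,

$$
\delta_{i_0}(\xi(t))\ge c_1\epsilon(t).\tag{20}
$$

Since $\delta_{i_0}$ is Lipschitz and nonpositive on $\mathcal R$, both distances in (18) are comparable to $\epsilon(t)$. It remains to show that $\epsilon(t)\asymp t^{-1/\sigma}$, where $\sigma=(\bar m+1)/2$.

***Lower bound.*** Let $t_0$ be a late zero of $w$, and put $\epsilon_0=\epsilon(t_0)$. By (19), Lemma 5 applies from $t_0$ on with $\eta=M\epsilon_0$. For each channel, use Lemma 6 with $\rho_l=M\sqrt{\epsilon_0}$ for $l\in S$ and $\rho_l=\pi$ otherwise. This gives

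$$
\int_{t_0}^{t_0+T}|w|_1\lesssim\epsilon_0^{3/2}\big(\epsilon_0^{\bar m/2}T+1\big).
$$

For a small fixed $c_2>0$ and $T=c_2\epsilon_0^{-\sigma}$, the integral is therefore at most $\epsilon_0/2$.

Take $t_0\ge1$ so late that $c_2\epsilon_0^{-\sigma}\ge2$. Given a zero $t_p$ of $w$, put $\epsilon_p=\epsilon(t_p)$ and choose a zero $t_{p+1}$ in the unit interval ending at $t_p+c_2\epsilon_p^{-\sigma}$. Then $t_p\to\infty$ and $\epsilon_{p+1}\ge\epsilon_p/2$. For $t\in[t_{p+1},t_{p+2}]$, we have $t\ge c_2\epsilon_p^{-\sigma}$ and $\epsilon(t)\ge\epsilon_p/4$. Hence $\epsilon(t)\gtrsim t^{-1/\sigma}$.

***Upper bound.*** Now let $t_0$ be any late time, with $\epsilon_0=\epsilon(t_0)\le1$. Let $\mu,\rho>0$ be small constants, fixed below. Suppose that $T\ge1$ and $\epsilon(t_0+T)\ge(1-\mu)\epsilon_0$. Then (13) gives $|\xi(t)-\xi(t_0)|\lesssim\mu\epsilon_0$ on $[t_0,t_0+T]$.

Let $\theta_l(t)\in(-\pi,\pi]$ equal $\arg(h_{i_0l}\xi_l(t_0))+\nu_lt$ modulo $2\pi$, where $\arg0=0$. By (14) and (20), on this interval,

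$$
g_{i_0}(t)\ge(c_1-M\mu)\epsilon_0-\frac12\sum_l|h_{i_0l}||\xi_l(t_0)|\,\theta_l(t)^2.
$$

Here $|\xi_l(t_0)|\lesssim1$ for $l\in S$, whereas $|\xi_l(t_0)|\lesssim\epsilon_0$ for $l\notin S$ by (19). Put $\rho_l=\rho\sqrt{\epsilon_0}$ for $l\in S$ and $\rho_l=\rho$ otherwise. We can fix $\mu$ and $\rho$, independently of $t_0$, so that

$$
g_{i_0}\ge c_1\epsilon_0/2\quad\text{whenever }|\theta_l|\le2\rho_l\text{ for all }l.
$$

Suppose that $t\in[t_0+1,t_0+T]$ and $|\theta_l(t)|\le\rho_l$ for all $l$. Then this lower bound on $g_{i_0}$ holds during the preceding $\rho\sqrt{\epsilon_0}/\max_l\nu_l$ units of time. Integrating (6) gives $w_{i_0}(t)\gtrsim\epsilon_0^{3/2}$. Since the integral of $w_{i_0}$ after $t_0$ is at most $\epsilon_0$, such times have measure at most $M\epsilon_0^{-1/2}$. By Lemma 6,

$$
c\,\epsilon_0^{\bar m/2}(T-1)-M\le M\epsilon_0^{-1/2},
$$

and so $T\lesssim\epsilon_0^{-\sigma}$.

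Let $t_p$ now be the first time from $t_0$ on at which $\epsilon=(1-\mu)^p\epsilon_0$. We have shown that $t_{p+1}-t_p\lesssim\epsilon(t_p)^{-\sigma}$. Summing the geometric series gives $t_{p+1}\lesssim\epsilon(t_p)^{-\sigma}$. For $t\in[t_p,t_{p+1}]$, it follows that $\epsilon(t)\le\epsilon(t_p)\lesssim t^{-1/\sigma}$. ∎

### C. Solutions That Never Lock

We next show that the second case of Theorem 2 occurs. Condition (17) is not needed for this.

**Theorem 3.** Suppose that Assumption 2 holds, and consider solutions with $w(0)=0$ and $\xi(0)\notin\mathcal R$.

1. Let $\bar\xi\in\partial\mathcal R$ have no zero entry. If $\xi(0)$ is close enough to $\bar\xi$, then the solution does not lock and all $m$ modes survive. At least one such solution has the limit $\bar\xi$.
2. Let $\chi=(3+\varrho)/(1-\varrho)$ and $\Gamma=\sum_l|\phi_l|^2/\nu_l$. If
$$
4\chi(\chi+2)\,\Gamma\operatorname{tr}K\le\min_i\alpha_i,\tag{21}
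$$
then no solution with $w(0)=0$ and $\xi(0)\notin\mathcal R$ locks. This includes the step response from $x(0)=0$, $X_h(0)=0$.

For a given structure and fixed $\alpha_i$, condition (21) holds at all sufficiently small gains.

*Proof:* ***Part 1.*** Take $\eta_0<\min_l|\bar\xi_l|$ in Lemma 5. Let $[0,t_2)$ be the maximal interval on which $|\xi-\bar\xi|<\eta_0$, and write $\delta(t)=\delta(\xi(t))$. On this interval, (13) and Lemma 5 give

$$
-M|w|_1\le\dot\delta\le-c|w|_1.\tag{22}
$$

Call a component $(a,b)$ of $\{t\in(0,t_2):w(t)\ne0\}$ a *burst*. Its length is at most $M\sqrt{\eta_0}$. During the burst, $g_i\le\delta(t)\le\delta(a)$, so (6) gives $w_i\le k_i(b-a)\delta(a)^+$. Thus $\delta(a)>0$, and (22) gives $\delta(a)-\delta(t)\lesssim\eta_0\delta(a)$. After reducing $\eta_0$, we have

$$
\delta(t)\ge\delta(a)/2\quad\text{during the burst}.\tag{23}
$$

It follows that $|w|_1\lesssim\delta^+$ throughout $[0,t_2)$. By (22), $\delta(t)\ge\delta(0)\mathrm e^{-Mt}>0$ and $\int_t^{t_2}|w|_1\lesssim\delta(t)$. Hence

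$$
|\xi(t)-\xi(0)|\lesssim\delta(0)\lesssim|\xi(0)-\bar\xi|.
$$

If $\xi(0)$ is close enough to $\bar\xi$, then $t_2=\infty$. The solution never enters $\mathcal R$, so it does not lock. Its limit $\Lambda(\xi(0))$ lies on $\partial\mathcal R$, has no zero entry, and satisfies

$$
|\Lambda(\xi(0))-\xi(t)|\lesssim\delta(t),\tag{24}
$$

uniformly over these solutions. Since $\xi(t)$ depends continuously on $\xi(0)$ and $\delta(t)\to0$, (24) shows that $\Lambda$ is continuous.

Let $\|\cdot\|$ be the norm whose unit ball is $\mathcal R$. On a small closed ball centered at $\bar\xi$, and for small $\mu>0$, define

$$
\Psi(v)=\|v\|\,\Lambda\big((1+\mu)v/\|v\|\big).
$$

Then $\|\Psi(v)\|=\|v\|$, and (24) gives $|\Psi(v)-v|\lesssim\mu$. For small enough $\mu$, the map $v\mapsto\bar\xi+v-\Psi(v)$ sends the ball into itself. Brouwer's theorem gives $v$ with $\Psi(v)=\bar\xi$. Then $\|v\|=1$ and $\Lambda((1+\mu)v)=\bar\xi$.

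***Part 2.*** Define $\epsilon$ as before, and extend it by $\epsilon(t)=\epsilon(0)$ for $t<0$. Since $\xi(0)\notin\mathcal R$, we have $\epsilon(0)>0$. Let $\bar y$ be the output of the limiting vibration. By (13), $|y_i-\bar y_i|\le\Gamma\epsilon$.

Fix $i$ and $t\ge0$, and put

$$
\ell=\frac{\chi}{\min_{i'}\alpha_{i'}},\qquad b=\frac{(1-\varrho)y_i^*}{2},\qquad\Delta=\Gamma\epsilon(t-\ell).
$$

By (16), $2b\le\bar y_i\le(\chi-1)b$. Also, $|y_i-\bar y_i|\le\Delta$ on $I=[(t-\ell)^+,t]$.

*Case 1:* $\Delta\ge b$. Then $|w_i(t)|\le k_i|y_i(t)|\le k_i\chi\Delta$.

*Case 2:* $\Delta<b$. Then $b<y_i<\chi b$ and $0\le x_{h,i}<k_i\chi b$ on $I$. Wherever $w_i>0$ on $I$, we have $\dot x_{h,i}>k_i\alpha_ib$. Together with $w_i(0)=0$, this shows that $w_i$ has a last zero $t'\in I$, and that $\alpha_i(t-t')\le\chi$. By (6) and (11),

$$
w_i(t)\le k_i\int_{t'}^t\big[(\dot y_i-\dot{\bar y}_i)-\alpha_i(y_i-\bar y_i)\big]\le k_i(2+\chi)\Delta.
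$$

Summing over $i$ and using (21), we obtain $-\dot\epsilon(t)\le\epsilon(t-\ell)/(4\ell)$. The numbers $\epsilon_p=\epsilon(p\ell)$ therefore satisfy $\epsilon_{p+1}\ge\epsilon_p-\epsilon_{p-1}/4$, with $\epsilon_{-1}=\epsilon_0>0$. By induction, $\epsilon_{p+1}\ge\epsilon_p/2>0$. Hence the solution does not lock.

The step response has $w(0)=0$ and $y(0)=0$. By (16), it starts outside $\mathcal R$. ∎

The next result shows that rational independence alone gives no rate of convergence.

**Theorem 4.** Let $\psi(t)>0$ tend to zero as $t\to\infty$. There is a loop satisfying Assumption 2, with $N=1$, $m=2$ and $\beta=0$, that has a solution with

$$
\limsup_{t\to\infty}\ \operatorname{dist}(\xi(t),\mathcal R)/\psi(t)=\infty.
$$

*Proof:* Let $Q_1=3$. Choose powers of three $Q_{p+1}\ge Q_p^2$ so large that $T_p=\pi Q_{p+1}/(4Q_p)$ satisfies $\psi(T_p)\le Q_p^{-3}$. Let $\nu_1=1$ and $\nu_2=\sum_p1/Q_p$. The $p$-th partial sum is $Q_p'/Q_p$ for a positive integer $Q_p'\le Q_p$, and

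$$
0<Q_p\nu_2-Q_p'\le2Q_p/Q_{p+1}\to0.
$$

Hence $\nu_2$ is irrational. Take $k=\omega=r=1$, $\Phi=[1\ \ 1]$ and $\Sigma=\operatorname{diag}\{1,\nu_2^2\}+\Phi^T\Phi$. Assumption 2 holds.

Choose $\bar\xi\in\partial\mathcal R$ with $h_{11}\bar\xi_1>0$ and $h_{12}\bar\xi_2<0$, and take the solution with this limit given by Theorem 3. The two phases in $d_1$ are $t$ and $\pi+\nu_2t$. Since $Q_p$ is odd, $Q_p(\pi+\nu_2t)-Q_p't$ is at distance at least $\pi/2$ from $2\pi\mathbb Z$ for $t\in[0,T_p]$. Thus $d_1\ge\pi/(4Q_p)$ on this interval.

Consider a burst starting at $a<T_p$. By (24) and Lemma 5, $d_1\lesssim\sqrt{\delta(a)}$ during the burst. Hence $\delta(a)\gtrsim Q_p^{-2}$, and (23) gives $\delta\gtrsim Q_p^{-2}$ throughout the burst. Since $\delta(0)>0$ and $\delta$ changes only during bursts, $\delta(T_p)\gtrsim Q_p^{-2}$. Therefore $\operatorname{dist}(\xi(T_p),\mathcal R)/\psi(T_p)\gtrsim Q_p$. ∎

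## V. THE LEAK THRESHOLD

In this section, we return to general NI plants and determine which leaks give damping at every set point. Let

$$
J_0=\{i:\beta_i\ge\omega_i/k_i\}=\{i:\alpha_i=0\}.
$$

**Theorem 5.** Consider the loop (7) under Assumption 1. The following are equivalent.

1. The equilibrium is asymptotically stable for every constant load.
2. The pair $(C_{J_0},F)$ is detectable.
3. There are $M,\lambda>0$ such that, for every Lipschitz load $r(t)$ and every solution, $z=x-P^{-1}C^Tr$ satisfies
$$
|(z,w)(t)|\le M\mathrm e^{-\lambda t}|(z,w)(0)|+M\operatorname*{ess\,sup}_{[0,t]}|\dot r|.\tag{25}
$$

*Proof:* Statement 3 implies statement 1. Assume statement 1. For each nonzero row $C_i$, the functional $r\mapsto y_i^*=C_iP^{-1}C^Tr$ is nonzero. Choose $r$ outside the kernels of all these functionals. Then $C_J$ and $C_{J_0}$ have the same nonzero rows, so Theorem 1 gives statement 2.

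Assume statement 2. We claim that, for some integer $p\ge2$,

$$
E(p)\le(1-1/p)E(0)\tag{26}
$$

for all constant loads and all solutions. Suppose not. Scaling the state and the load together preserves solutions. Thus, for each $p$, there are a constant load and a solution $(z^p,w^p)$ with $E(0)=1$ and $E(p)>1-1/p$. By (10), $\int_0^p|w^p|^2\to0$.

Pass to a subsequence along which $w^p\to0$ almost everywhere, $z^p(0)\to\bar z$, and the $i$-th entry of the set point tends to some $b_i\in[-\infty,\infty]$ for every $i$. By (9), $z^p(t)\to\mathrm e^{Ft}\bar z$ uniformly on bounded intervals. Taking the limit in $E$ gives

$$
\tfrac12(\mathrm e^{Ft}\bar z)^TP\,\mathrm e^{Ft}\bar z=1\quad\text{for all }t\ge0.\tag{27}
$$

For $i\in J_0$ and $\tau<t$, (5) gives

$$
\kappa_i\big(|y_i^p(t)|-|y_i^p(\tau)|\big)\le|w_i^p(t)|+|w_i^p(\tau)|+\beta_i\int_\tau^t|w_i^p|.
$$

The right side tends to zero for almost all $\tau$ and $t$. Put $f_i(t)=C_i\mathrm e^{Ft}\bar z$. If $b_i$ is finite, then $|b_i+f_i|$ is nonincreasing. If $b_i=\pm\infty$, then $\pm f_i$ is nonincreasing. In both cases, the bounded continuous function $f_i$ is monotone, and so it converges.

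Hence $C_i\mathrm e^{Ft}\Pi\bar z$ converges and is identically zero for every $i\in J_0$. Detectability gives $\Pi\bar z=0$. Then $\mathrm e^{Ft}\bar z\to0$, which contradicts (27). This proves (26).

Now let $r$ be Lipschitz, and evaluate $E$ with the current load. On $[t_0,t_0+p]$, compare the solution with the one that has the same state at $t_0$ and the constant load $r(t_0)$. By Lipschitz dependence, their values of $\sqrt E$ at time $t$ differ by at most $M\operatorname{ess\,sup}_{[t_0,t]}|\dot r|$. For the comparison solution, $\sqrt E$ is nonincreasing and contracts by the factor $\sqrt{1-1/p}$ over the interval. Since $\sqrt E$ is a norm of $(z,w)$, iteration gives (25). ∎

**Remark 2.** Start from a multi-HIGS satisfying Assumption 1 and set $\beta_i=\omega_i/k_i$ in every channel. The sectors, the DC gain and the storage functions are unchanged. Since $(C,F)$ is observable, (25) holds. The cost is that each integrator becomes a first-order lag with corner frequency $\omega_i/k_i$. For a single-channel undamped structure, every smaller leak fails at every nonzero set point, by Theorem 1.

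## VI. ILLUSTRATIVE EXAMPLE: A MEMS NANOPOSITIONER

The numerical values in this section are illustrations and are not used in the proofs.

### A. The Identified Model

The controller in [1] has $K=\operatorname{diag}\{0.5617,0.6003\}$ and no leak. Near a set point with two nonzero entries, a motion that starts in the gain mode obeys $\dot z=Fz$. The rounded matrices printed in [1] give

$$
\operatorname{tr}A\approx-1115.5,\qquad\operatorname{tr}F\approx-1116.6.
$$

The mean decay rate of the four poles is thus about $279\ \mathrm s^{-1}$, both with and without the controller. Any substantial added small-signal damping at such a set point must come from effects outside this model, such as lag in the digital loop. We make no claim about the measured data.

### B. A Single Undamped Mode

We idealize the X axis as $G(s)=1/(s^2+1)$, with time scaled so that its $3665$ Hz resonance has unit angular frequency. The tuning in [1] is then close to $k=0.56$ and $\omega=0.5$. By (15), the residual set consists of all vibrations of amplitude at most

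$$
\frac{\omega}{\sqrt{\omega^2+k^2(1-k)}}\,|y^*|\approx0.80\,|y^*|.
$$

For a unit step load, $y^*\approx2.27$. Starting from rest, the integrator mode gives $\dddot y+\dot y=\omega y$, with $y(0)=\dot y(0)=0$ and $\ddot y(0)=1$. Evaluating this solution shows that the gain mode begins at $t\approx2.82$, where $y\approx2.47$ and $\dot y\approx1.12$. The amplitude about the set point is then about $0.75\,y^*$, which lies in the residual set. The solution locks and vibrates forever, although the same loop is globally asymptotically stable at zero load.

With the leak $\beta=\omega/k\approx0.89$, Theorem 5 gives exponential convergence to every set point.

## VII. CONCLUSION AND FUTURE WORK

Under the DC gain condition, a multi-HIGS stabilizes a loaded linear NI plant exactly when the channels with a zero set point detect the undamped modes. Otherwise, an explicit convex set of vibrations remains. For the undamped structures of Section IV with Diophantine frequencies, a solution that does not lock approaches this set at a rate fixed by the number of surviving modes. A leak of $\omega_i/k_i$ in channels that detect the undamped modes removes the residual vibration at every set point.

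Two questions remain. We have shown that all modes can survive, but we have not determined which proper subsets of modes can survive along a solution that does not lock. It would also be useful to find the residual set for the sampled controllers of [7], where the hold changes the dynamics of the gain mode.

## APPENDIX

**Proof of Lemma 1:** We use Skorokhod's lemma [14, Lemma 3.6.14]. For continuous $b$ with $b(0)\ge0$, there is exactly one continuous nondecreasing $\lambda$ such that $\lambda(0)=0$, $b+\lambda\ge0$, and $\lambda$ increases only where $b+\lambda=0$. It is $\lambda(t)=\max_{\tau\le t}(-b(\tau))^+$, which is locally absolutely continuous if $b$ is.

For locally absolutely continuous $f\ge0$ and $0\le v(0)\le kf(0)$, consider the problem

$$
v\le kf,\qquad\dot v\le\omega f-\beta v,\quad\text{with equality where }v<kf.\tag{28}
$$

Applying Skorokhod's lemma with $b+\lambda=\exp(\beta t)(kf-v)$ shows that its unique solution is

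$$
v(t)=\min\Big\{\exp(-\beta t)v(0)+I(0,t),\ \min_{0\le\tau\le t}\big[k\exp(-\beta(t-\tau))f(\tau)+I(\tau,t)\big]\Big\},
$$

where $I(\tau,t)=\omega\int_\tau^t\exp(-\beta(t-t'))f(t')\,dt'$. In particular, $v\ge0$. This formula is defined for all continuous $f\ge0$. It is Lipschitz in $v(0)$ with constant $1$ and in $f$ with constant $k+\omega t$.

If $x_h$ solves (1), then $x_h^+$ and $(-x_h)^+$ solve (28) with $f=e^+$ and $f=(-e)^+$, respectively. Conversely, the difference of these two solutions solves (1). Both statements follow by checking the sets $\{e>0\}$, $\{e<0\}$ and $\{e=0\}$, since two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. This proves existence, uniqueness and (3).

Adding the two differential inequalities gives $\frac{d}{dt}|x_h|\le\omega|e|-\beta|x_h|$. Since $\omega=\kappa(\alpha+\beta)$, this implies (5). If $\alpha>0$, then $\kappa=k$, the sector places $w$ between $0$ and $ke$, and (28) gives (6).

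The second inequality in (4) now follows. The first is an equality in the integrator mode, and also in the gain mode if $\kappa=k$. In the gain mode with $\kappa<k$, we have $\alpha=0$, $w=(\kappa-k)e$ and $e\dot x_h<\beta ew$. Multiplying by $\kappa-k<0$ gives $w\dot x_h\ge\beta w^2$. ∎

**Proof of Lemma 3:** Put $v=Pz+C^Tw$. Since $K^{-1}\dot w=C\dot z-K^{-1}\dot X_h$, (9) gives

$$
\dot E=v^T\dot z-w^TK^{-1}\dot X_h=\tfrac12v^T(AY+YA^T)v-\sum_i\kappa_i^{-1}w_i\dot x_{h,i}.
$$

The result follows from Lemma 2 and (4), because $\alpha_i+\beta_i>0$. ∎

**Proof of Lemma 4:** Assume (a). For $i\in J$, the constant $x_{h,i}=\kappa_iy_i^*$ satisfies the sector constraint and the integrator equation. For $i\notin J$, take $y_i^*>0$ without loss of generality. Then $\mathrm e^{-\alpha_it}\bar y_i$ is nonincreasing and tends to zero. It cannot reach zero, since $\bar y_i$ would then vanish from that time on although its mean is positive. Thus $\bar y_i>0$. The function $x_{h,i}=k_i\bar y_i$ is in the gain mode where (11) is strict, and satisfies the integrator equation elsewhere. This proves (b). By (5), (b) implies (c).

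Assume (c). If $\bar y_i$ has a zero, then it vanishes from that time on. Hence $\bar y_i-y_i^*$ converges, so $\bar y_i\equiv y_i^*=0$. Otherwise, $\bar y_i$ has a constant sign, which must be the sign of $y_i^*\ne0$. Then (c) gives the inequality in (11). If also $\alpha_i=0$, then $\bar y_i$ is monotone and bounded, so it equals $y_i^*$. This proves (a).

By (11), $\mathcal R$ is closed, convex and contains zero. If it were unbounded, it would contain a ray in some direction $v\ne0$. Then $C_J\mathrm e^{Ft}v\equiv0$. For $i\notin J$, the function $C_i(F-\alpha_iI)\mathrm e^{Ft}v$ would never change sign, so it would vanish. The bounded function $C_i\mathrm e^{Ft}v$ would then be a multiple of $\mathrm e^{\alpha_it}$, and hence zero. This contradicts observability. Thus $\mathcal R$ is compact, and the positivity proved above completes part 2.

Finally, $\mathcal R$ lies in the subspace $\{v\in\mathcal U:C_J\mathrm e^{Ft}v\equiv0\}$ and contains all sufficiently small vectors of that subspace. The subspace is trivial exactly when $(C_J,F)$ is detectable. ∎

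**Proof of Lemma 5:** By (16), all $y_i$ are positive on $[t_0,t_2]$ if $\eta_0$ is small. Thus $w_i\ge0$ and (6) applies. Let $\theta_{il}(t)=\arg(h_{il}\mathrm e^{j\nu_lt}\bar\xi_l)$ for $l\in S$. Since $\delta_i(\bar\xi)\le0$, (14) gives

$$
g_i\le M\eta-\sum_{l\in S}|h_{il}\bar\xi_l|(1-\cos\theta_{il})\le M\eta-c\,d_i^2.
$$

Suppose that $w_i(t)>0$ with $t\in[t_1,t_2]$, and let $t'\ge t_0$ be the last earlier zero of $w_i$. Put $\tau_0=2\pi/\max_l\nu_l$, $t''=\min\{t,t'+\tau_0\}$, $\tau=t''-t'$ and $D=\max_{[t',t'']}d_i$.

Each $|\theta_{il}|$ is a triangle wave with slopes $\pm\nu_l$. Its maximum on $[t',t'']$ is at least $\nu_l\tau/2$. It is therefore at least half of that maximum on a subinterval of length $\tau/4$. Hence $\tau\lesssim D$ and $\int_{t'}^{t''}d_i^2\ge\tau D^2/16$. By (6),

$$
0<w_i(t'')\le k_i\int_{t'}^{t''}g_i\le k_i\tau\big(M\eta-cD^2/16\big).
$$

It follows that $\tau\lesssim D\lesssim\sqrt\eta$. For small $\eta_0$, this forces $\tau<\tau_0$, so $t''=t$. Part 1 follows.

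Part 2 follows from part 1. Indeed, in an interval of length at most one, a single phase lies within $M\sqrt\eta$ of zero for a total time $O(\sqrt\eta)$.

For part 3, (13) gives

$$
\frac{d}{dt}|\xi_l|=-\frac{1}{\nu_l^2|\xi_l|}\sum_iw_i\operatorname{Re}\Big(\frac{j\nu_l}{j\nu_l-\alpha_i}\,h_{il}\mathrm e^{j\nu_lt}\xi_l\Big).
$$

Wherever $w_i>0$, part 1 gives $h_{il}\mathrm e^{j\nu_lt}\xi_l=|h_{il}\bar\xi_l|+O(\sqrt\eta)$. The real part is then $|h_{il}\bar\xi_l|\nu_l^2/(\nu_l^2+\alpha_i^2)+O(\sqrt\eta)$. Since $h_{il}\ne0$, it exceeds a positive constant when $\eta_0$ is small. ∎

**Proof of Lemma 6:** We use the following result from [15]. If finitely many real numbers $\lambda_n$ are separated by at least $\Delta$, then on every interval $I$ of length $T$,

$$
\bigg|\int_I\Big|\sum_na_n\mathrm e^{j\lambda_nt}\Big|^2dt-T\sum_n|a_n|^2\bigg|\le\frac{2\pi}{\Delta}\sum_n|a_n|^2.\tag{29}
$$

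For an integer $L\ge2$, let

$$
p_L(\theta)=\sqrt{2/L}\sum_{n=1}^{L-1}\sin(\pi n/L)\,\mathrm e^{jn\theta}.
$$

The squares of its coefficients sum to $1$, so $|p_L|^2\le L$. For $(1-\mathrm e^{j\theta})p_L$, the corresponding sum is $4\sin^2(\pi/(2L))\le\pi^2/L^2$. If $|\theta|\le\pi/L$, then $\cos((n-L/2)\theta)\ge\sin(\pi n/L)$, which gives $|p_L|^2\ge L/2$. For $L=2$, this last bound holds for every $\theta$.

Put $\theta_l=\theta_l^0+\nu_lt$ and $p=\prod_lp_{L_l}(\theta_l)$. We will choose $L_l\asymp1/\rho_l$. By (17), the frequencies of $p$, and those of each $(1-\mathrm e^{j\theta_l})p$, are then separated by at least $\gamma/\prod_lL_l\gtrsim V$.

For the upper bound, take $L_l=\max\{2,\lfloor\pi/\rho_l\rfloor\}$. At the times counted by $\tau$, we have $|p|^2\gtrsim1/V$. By (29), $\tau/V\lesssim T+1/V$.

For the lower bound, take $L_l=\lceil\pi^2\sqrt m/\rho_l\rceil$ and

$$
f=|p|^2\Big(1-\sum_l\frac{\pi^2}{4\rho_l^2}|1-\mathrm e^{j\theta_l}|^2\Big).
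$$

Since $|1-\mathrm e^{j\theta}|\ge2|\theta|/\pi$ on $[-\pi,\pi]$, we have $f\le0$ at all times not counted by $\tau$. Also, $f\le M/V$ everywhere. Applying (29) to each term, and using $\sum_l\pi^4/(4\rho_l^2L_l^2)\le1/4$, we obtain

$$
\frac{M\tau}{V}\ge\int_If\ge\frac{3T}{4}-\frac MV.
$$

This proves the lower bound. ∎

## REFERENCES

[1] K. Shi, N. Nikooienejad, I. R. Petersen, and S. O. R. Moheimani, "Negative imaginary control using hybrid integrator-gain systems: Application to MEMS nanopositioner," arXiv:2310.15828, 2023.

[2] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[3] J. Xiong, I. R. Petersen, and A. Lanzon, "A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

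[4] D. A. Deenen, M. F. Heertjes, W. P. M. H. Heemels, and H. Nijmeijer, "Hybrid integrator design for enhanced tracking in motion control," in *Proc. American Control Conference*, 2017, pp. 2863–2868.

[5] K. Shi, N. Nikooienejad, I. R. Petersen, and S. O. R. Moheimani, "A negative imaginary approach to hybrid integrator-gain system control," arXiv:2209.01759, 2022.

[6] K. Shi and I. R. Petersen, "Hybrid integrator-gain system based integral resonant controllers for negative imaginary systems," arXiv:2403.15140, 2024.

[7] K. Shi, D. Dadkhah, I. R. Petersen, and S. O. R. Moheimani, "Digital control of negative imaginary systems using discrete-time multi-HIGS: Application to a dual-stage MEMS force sensor," arXiv:2604.10176, 2026.

[8] D. A. Deenen, B. Sharif, S. J. A. M. van den Eijnden, H. Nijmeijer, W. P. M. H. Heemels, and M. F. Heertjes, "Projection-based integrators for improved motion control: Formalization, well-posedness and stability of hybrid integrator-gain systems," *Automatica*, vol. 133, 109830, 2021.

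[9] S. J. A. M. van den Eijnden, M. F. Heertjes, H. Nijmeijer, and W. P. M. H. Heemels, "A small-gain approach to incremental input-to-state stability analysis of hybrid integrator-gain systems," *IEEE Control Syst. Lett.*, 2023.

[10] D. Nešić, A. R. Teel, and L. Zaccarian, "Stability and performance of SISO control systems with first-order reset elements," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[11] W. P. M. H. Heemels and A. Tanwani, "Existence and completeness of solutions to extended projected dynamical systems and sector-bounded projection-based controllers," arXiv:2303.09362, 2023.

[12] H. Chu, S. J. A. M. van den Eijnden, and W. P. M. H. Heemels, "Projection-based controllers with inherent dissipativity properties," arXiv:2309.14906, 2023.

[13] O. J. Goodman and D. J. W. Simpson, "Grazing bifurcations of linear impact oscillators in the zero damping limit," arXiv:2607.25229, 2026.

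[14] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[15] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc. (2)*, vol. 8, pp. 73–82, 1974.

[16] J. Bourgain, F. Golse, and B. Wennberg, "On the distribution of free path lengths for the periodic Lorentz gas," *Commun. Math. Phys.*, vol. 190, pp. 491–508, 1998.
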